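# Necessary and Sufficient Conditions on the Perturbations of a Double Inertial Halpern Method in Separable Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which perturbations are tolerated by the double inertial Halpern method of Wangkeeree et al. for quasi-nonexpansive mappings $T$ with $I-T$ demiclosed at zero. The anchoring and relaxation parameters satisfy their assumptions, and the inertial steps are safeguarded. The perturbations may be deterministic or random, with no independence, centering or moment assumption. We replace the requirement that they be $o(\alpha_n)$, where $\alpha_n$ are the anchoring parameters, by four conditions. In any real Hilbert space, these give almost sure strong convergence of every nonanticipating run. In a separable infinite-dimensional space, with the natural filtration, they are also necessary for convergence over the whole class of mappings, even if only continuous mappings and zero inertia are considered. The decisive condition tests one linear combination of the perturbations against predictable weakly null sequences.

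**MSC:** 47H09, 47H14, 47J26, 62L20

**Keywords:** Fixed points; Halpern iteration; inertial iteration; quasi-nonexpansive mappings; random perturbations

## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space, and let $F(T)$ denote the fixed point set of $T:\mathbb H\to\mathbb H$. We say that

i. $T$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathbb H$ and $p\in F(T)$;

ii. $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

Every nonexpansive mapping with a fixed point has both properties. Halpern's method [10] approximates the fixed point nearest to an anchor $\bar u$ by giving $\bar u$ a vanishing weight $\alpha_n$ at each step. Since $T$ is seldom evaluated exactly, one needs to know which errors such methods tolerate.

In 2004, Combettes [3] proved weak convergence of the Krasnoselskii–Mann iteration under a summability condition on the errors. For Halpern-type methods, Xu [18] and Kanzow and Shehu [11] treated summable errors, and Boikanyo and Moroşanu [1] treated errors of size $o(\alpha_n)$. Dumitru and Leuştean [7] recently obtained quantitative results for summable errors.

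In 2023, Gebregiorgis and Kumam [9] combined anchoring with two inertial steps. Cortild and Peypouquet [4] studied the unanchored double inertial iteration. They allowed $\ell^1$ errors for weak convergence, and $\ell^2$ errors for strong convergence when the mappings are quasi-contractive.

In 2025, Wangkeeree et al. [17] introduced the scheme

$$
\begin{cases}
v_n=u_n+\theta_n(u_n-u_{n-1})+\epsilon_n,\\
w_n=u_n+\phi_n(u_n-u_{n-1})+\rho_n,\\
z_n=(1-\lambda_n)v_n+\lambda_nTw_n+\sigma_n,\\
u_{n+1}=\alpha_n\bar u+(1-\alpha_n)Tz_n+\eta_n
\end{cases}\tag{1.1}
$$

for quasi-nonexpansive $T$. Their Theorem 3.3 states that $u_n\to P_{F(T)}\bar u$ when the inertial steps and all four perturbations have norm $o(\alpha_n)$. Its proof also uses demiclosedness, which cannot be omitted (Example 4.1).

For random errors and nonexpansive mappings, Pischke and Powell [15] proved asymptotic regularity under conditions on the mean error norms. Colao and Foglia [2] proved almost sure strong convergence of anchored gradient steps, under summable conditional variances and also in a non-square-summable regime with higher moments.

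All of these are sufficient conditions. In stochastic approximation, by contrast, Kulkarni and Horn [13] and Wang, Chong and Kulkarni [16] showed that the noise condition of Kushner and Clark [14] is necessary and sufficient under suitable assumptions on the mean field. This suggests the following question.

**Question 1.1.** *For exactly which perturbations does (1.1) converge to $P_{F(T)}\bar u$ for every quasi-nonexpansive $T$ with $I-T$ demiclosed at zero?*

We answer it in separable infinite-dimensional spaces for arbitrary random perturbations (Theorem 3.7). The sufficiency part (Theorem 3.5) holds in every real Hilbert space and contains [17, Theorem 3.3] with demiclosedness made explicit. The Kushner–Clark condition turns out to be necessary but not sufficient. Moreover, no condition on the norms of the perturbations can be exact (Example 4.2).

Section 2 collects the tools, and Section 3 proves the main theorems. Examples follow in Section 4, applications in Section 5 and conclusions in Section 6.

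## 2. PRELIMINARIES

The fixed point set of a quasi-nonexpansive mapping on $\mathbb H$ is closed and convex. For $x,y\in\mathbb H$ and a nonempty closed convex set $C$, we have

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{2.1}$$

$$\langle x-P_Cx,\,p-P_Cx\rangle\le0\quad\text{for all }p\in C.\tag{2.2}$$

If $\mathbb H$ has a countable orthonormal basis $\{e_i\}$, we put $|x|_w=\sum_i2^{-i}|\langle x,e_i\rangle|$. A bounded sequence $\{x_n\}$ is weakly null if and only if $|x_n|_w\to0$.

Fix $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and put

$$\tau_n=\alpha_1+\dots+\alpha_n,\qquad B_k=\{n:k-1<\tau_n\le k\}\quad(k\ge1).$$

The *blocks* $B_k$ are consecutive nonempty finite intervals, and $\sum_{n\in B_k}\alpha_n\to1$.

**Definition 2.1.** For a sequence $a=\{a_n\}$ in $\mathbb R$ or $\mathbb H$, let

$$[a]_k=\max\Big\{\Big\|\sum_{n=i}^ja_n\Big\|:\ i,j\in B_k,\ i\le j\Big\}.$$

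We call $a$ *negligible* if $[a]_k\to0$, and *block bounded* if $\sup_k[a]_k<\infty$.

Negligibility is a form of the Kushner–Clark condition [14]. The following facts are immediate and will be used freely.

- Both classes are vector spaces, invariant under index shifts and under changes of finitely many terms. Negligible sequences tend to zero.
- If $\|a_n\|\le b_n$ and $b$ belongs to one of the classes, then so does $a$.
- Sequences of size $o(\alpha_n)$, terms of convergent series and successive differences of null sequences are negligible. In particular, $\{(1-\alpha_n)a_n\}$ is negligible whenever $a$ is.
- Sequences of size $O(\alpha_n)$ and successive differences of bounded sequences are block bounded.

For real sequences and $i\le j$ in $B_k$, summation by parts gives

$$\Big|\sum_{n=i}^jb_na_n\Big|\le\Big(|b_i|+\sum_{n=i}^{j-1}|b_{n+1}-b_n|\Big)[a]_k.\tag{2.3}$$

The next lemma is a variant of Xu's lemma [18] in the spirit of [16].

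**Lemma 2.2.** *Let $A_n\ge0$ and $A_{n+1}\le(1-\alpha_n)A_n+a_n$. If $a$ is block bounded, then $\{A_n\}$ is bounded. If $a$ is negligible, then $A_n\to0$.*

*Proof.* Let $i_k=\min B_k$ and $j\in B_k$. Iterate the inequality and apply (2.3) with $b_n=\prod_{l=n+1}^j(1-\alpha_l)$, which increases to $b_j=1$. This gives

$$A_{j+1}\le A_{i_k}\prod_{n=i_k}^j(1-\alpha_n)+[a]_k.$$

Hence $A_{j+1}\le A_{i_k}+[a]_k$, and $A_{i_{k+1}}\le\frac12A_{i_k}+[a]_k$ for large $k$. Both assertions follow. ∎

We work on a probability space with a filtration $\{\mathcal F_n\}_{n\ge0}$. Random vectors are Borel measurable and have separable range. A sequence $\{h_n\}$ is *adapted* if $h_n$ is $\mathcal F_n$-measurable, and *predictable* if $h_n$ is $\mathcal F_{n-1}$-measurable. Properties of random sequences, such as boundedness, weak convergence and negligibility, are understood almost surely. A one-point probability space gives the deterministic setting, in which measurability is no restriction.

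**Lemma 2.3.** *Suppose that, for each $m$, the real random variables $X_{m,k}$ tend to zero as $k\to\infty$. Then there are nonrandom integers $m_k\to\infty$ such that $X_{m_k,k}\to0$.*

*Proof.* Choose $K_1<K_2<\cdots$ with $\mathbb P(\sup_{k\ge K_m}|X_{m,k}|>1/m)<2^{-m}$. Put $m_k=m$ for $K_m\le k<K_{m+1}$, and $m_k=1$ for $k<K_1$. The Borel–Cantelli lemma gives the result. ∎

**Lemma 2.4.** *Let $\{\xi_n\}$ be random vectors such that $\{\langle h_n,\xi_n\rangle\}$ is negligible for every predictable $h_n\to0$. Then it is block bounded for every bounded predictable $\{h_n\}$.*

*Proof.* Let $h$ be bounded and predictable. Put $X_k=[\langle h,\xi\rangle]_k$ and $A=\{\sup_kX_k=\infty\}$. Choose $0=k_0<k_1<\cdots$ such that

$$\mathbb P\Big(A\cap\Big\{\max_{k_{j-1}<k\le k_j}X_k\le j\Big\}\Big)<2^{-j}.$$

Put $h_n'=h_n/j$ when $n\in B_k$ and $k_{j-1}<k\le k_j$. Then $h'$ is predictable and tends to zero. By the Borel–Cantelli lemma, $\limsup_k[\langle h',\xi\rangle]_k\ge1$ almost surely on $A$. Thus $\mathbb P(A)=0$. ∎

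We also use Egorov's theorem and the following classical facts.

- Every Polish space admits a Borel injection into $[1,2)$, and Borel probability measures on it are inner regular with respect to compact sets [12].
- Given such a measure, a Borel map into a Polish space has continuous restrictions to compact sets of measure arbitrarily close to one (Lusin's theorem [12]).
- A continuous map from a closed subset of $\mathbb H$ into $\mathbb H$ extends continuously to $\mathbb H$ (Dugundji [6]).

## 3. MAIN RESULTS

The mapping $T$, the initial data and the sequences $\alpha_n,\zeta_n,\lambda_n$ are nonrandom.

**Conditions**

- **(C1)** $T:\mathbb H\to\mathbb H$ is quasi-nonexpansive and $I-T$ is demiclosed at zero.
- **(C2)** $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C3)** $\{\zeta_n\}$ is positive and negligible.
- **(C4)** $0<\inf_n\lambda_n\le\sup_n\lambda_n<1$.

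**Algorithm 3.1** ([17])

**Initialization:** Take $\bar u,u_0,u_1\in\mathbb H$ and $\alpha\in[0,1)$.

**Step 1:** Put $d_n=u_n-u_{n-1}$ and $\delta_n=\min\{\alpha,\zeta_n/\|d_n\|\}$, with $\delta_n=\alpha$ if $d_n=0$. Select $\theta_n,\phi_n\in[0,\delta_n]$.

**Step 2:** Obtain $u_{n+1}$ from (1.1).

Set $\eta_0=0$ and $\alpha_0=0$. The relevant combinations of the perturbations are

$$\xi_n=\eta_{n-1}+(1-\lambda_n)\epsilon_n+\lambda_n\rho_n+\sigma_n,\qquad \pi_n=\eta_{n-1}+\rho_n.$$

We assume that both are adapted, and we consider the following conditions.

- **(P1)** $\eta_n\to0$.
- **(P2)** $\{\xi_n\}$ is negligible.
- **(P3)** $\{\|\xi_n\|^2+\|\pi_n\|^2\}$ is negligible.
- **(P4)** $\{\langle h_n,\xi_n\rangle\}$ is negligible for every predictable sequence $h_n\rightharpoonup0$.

The exceptional null set in (P4) may depend on $\{h_n\}$.

With $y_n=u_n-\eta_{n-1}$ and $r_n=w_n-Tw_n$, the scheme becomes

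$$w_n=y_n+b_n,\qquad z_n=y_n+a_n-\lambda_nr_n,\qquad y_{n+1}=\alpha_n\bar u+(1-\alpha_n)Tz_n,\tag{3.1}$$

where $a_n=\xi_n+((1-\lambda_n)\theta_n+\lambda_n\phi_n)d_n$ and $b_n=\pi_n+\phi_nd_n$. By Step 1,

$$\|a_n-\xi_n\|\le\zeta_n,\qquad\|b_n-\pi_n\|\le\zeta_n.\tag{3.2}$$

We call a run of the algorithm *nonanticipating* if $\{y_n\}$ is predictable.

**Remark 3.1.** Every deterministic run is nonanticipating. If $\mathbb H$ is separable and $T$ is Borel, then by (3.1) a run is nonanticipating whenever $\theta_nd_n$ and $\phi_nd_n$ are adapted. This holds for runs without inertia. It also holds whenever $\eta_{n-1},\epsilon_n,\rho_n,\sigma_n,\theta_n,\phi_n$ are $\mathcal F_n$-measurable.

**Lemma 3.2.** *Assume (C1)–(C4) and (P3), and put $\kappa_n=\lambda_n(1-\lambda_n)/2$. Then $w_n-y_n\to0$, and there is a negligible sequence $q_n\ge0$ such that, for all $p\in F(T)$,*

$$\|z_n-p\|^2\le\|y_n-p\|^2+2\langle y_n-p,\xi_n\rangle+2\zeta_n\|y_n-p\|+q_n-\kappa_n\|r_n\|^2.\tag{3.3}$$

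*Proof.* Quasi-nonexpansiveness gives $2\langle r_n,w_n-p\rangle\ge\|r_n\|^2$. Expanding the square and using (3.1), we get

$$\|z_n-p\|^2\le\|y_n-p\|^2+2\langle y_n-p,a_n\rangle+\|a_n\|^2+2\lambda_n\langle r_n,b_n-a_n\rangle-2\kappa_n\|r_n\|^2.$$

Moreover,

$$2\lambda_n\langle r_n,b_n-a_n\rangle\le\kappa_n\|r_n\|^2+\frac{2}{1-\lambda_n}\|b_n-a_n\|^2.$$

So (3.3) holds with $q_n=\|a_n\|^2+2\|b_n-a_n\|^2/(1-\lambda_n)$. By (3.2), (C3), (C4) and (P3), this sequence is negligible and $b_n\to0$. ∎

**Theorem 3.3.** *Under (C1)–(C4), (P3) and (P4), the sequence $\{y_n\}$ is bounded for every nonanticipating run.*

*Proof.* Fix $p\in F(T)$ and let $\Phi(x)=(1+\|x-p\|^2)^{1/2}$. The inequality $\sqrt s\le\sqrt t+(s-t)/(2\sqrt t)$ and (3.3) give

$$\Phi(z_n)\le\Phi(y_n)+\frac{\langle y_n-p,\xi_n\rangle}{\Phi(y_n)}+\zeta_n+q_n.$$

Since $\Phi$ is convex and $\Phi(Tz_n)\le\Phi(z_n)$, it follows that

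$$\Phi(y_{n+1})\le(1-\alpha_n)\Phi(y_n)+\alpha_n\Phi(\bar u)+\langle h_n,\xi_n\rangle+\zeta_n+q_n,$$

where $h_n=(1-\alpha_n)(y_n-p)/\Phi(y_n)$. This sequence is predictable and $\|h_n\|\le1$. Lemmas 2.4 and 2.2 complete the proof. ∎

The sequence $y_n-p$ need not be weakly null, so (P4) does not apply to it directly. The next proposition overcomes this by treating directions parallel and orthogonal to $F(T)$ differently.

**Proposition 3.4.** *Under (C1)–(C4) and (P2)–(P4), the sequence $\{\langle y_n-p,\xi_n\rangle\}$ is negligible for every nonanticipating run and every $p\in F(T)$.*

*Proof.* Let $V$ be the algebraic linear span of $F(T)-F(T)$.

*Step 1: two block bounds.* Put

$$L_n(p)=\|y_n-p\|^2-\|y_{n+1}-p\|^2+2\langle y_n-p,\xi_n\rangle,$$

$$M_n(p)=\alpha_n\|\bar u-p\|^2+2\zeta_n\|y_n-p\|+q_n.$$

Both sequences are block bounded, by Theorem 3.3 and Lemma 2.4. Since $\|y_{n+1}-p\|^2\le\alpha_n\|\bar u-p\|^2+\|z_n-p\|^2$, inequality (3.3) yields

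$$L_n(p)+M_n(p)\ge\kappa_n\|r_n\|^2\ge0.$$

In particular, $|L_n(p)|\le L_n(p)+2M_n(p)$. Therefore $\{\|r_n\|^2\}$ and $\{|L_n(p)|\}$ are block bounded. For $p,p'\in F(T)$, a direct calculation gives

$$L_n(p)-L_n(p')=2\langle y_{n+1}-y_n-\xi_n,\,p-p'\rangle.$$

Consequently,

$$\{|\langle y_{n+1}-y_n-\xi_n,e\rangle|\}\ \text{ is block bounded for each }e\in V.\tag{3.4}$$

In Steps 2 and 3 we fix a unit vector $e$, write $c_n=\langle y_n-p,e\rangle$ and $x_n=\langle\xi_n,e\rangle$, and show that $\{c_nx_n\}$ is negligible.

*Step 2: $e\in V$.* For $i\le j$ in $B_k$, let $S_n=\sum_{l=i}^{n-1}x_l$. Then

$$\sum_{n=i}^jc_nx_n=\sum_{n=i}^j(c_n-S_n)x_n+\frac12\Big(S_{j+1}^2-\sum_{n=i}^jx_n^2\Big).$$

The increments of $c_n-S_n$ are $\langle y_{n+1}-y_n-\xi_n,e\rangle$. By (2.3), (3.4) and the boundedness of $c_n$, there is an almost surely finite $C$, independent of $k$, such that

$$[cx]_k\le C[x]_k+[x]_k^2+\sum_{n\in B_k}x_n^2.$$

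The right-hand side tends to zero by (P2) and (P3).

*Step 3: $e\perp V$.* Fix an integer $m\ge1$ and a sample point at which the preceding bounds hold. No subsequence can satisfy both $|c_n|>1/m$ and $r_n\to0$. Indeed, along a further subsequence, $y_n$ and $w_n$ would converge weakly to some $y$. By (C1), $y\in F(T)$, and then $c_n\to\langle y-p,e\rangle=0$, a contradiction.

Thus $\|r_n\|$ is bounded away from zero on the large indices with $|c_n|>1/m$. Since $\{\|r_n\|^2\}$ is block bounded, the number of such indices in $B_k$ is bounded in $k$. As $c_nx_n\to0$, we obtain

$$X_{m,k}:=\sum_{n\in B_k,\ |c_n|>1/m}|c_nx_n|\to0\qquad(k\to\infty).$$

Take $m_k$ from Lemma 2.3, and put $h_n=c_n\mathbf 1_{\{|c_n|\le1/m_k\}}e$ for $n\in B_k$. This sequence is predictable and tends to zero. By (P4),

$$[cx]_k\le X_{m_k,k}+[\langle h,\xi\rangle]_k\to0.$$

*Step 4: all directions.* The ranges of the $\xi_n$ lie in a separable subspace. Its orthogonal projection onto $\overline V$ lies in the closed span of countably many vectors of $V$, and its projection onto $V^\perp$ is separable. Orthonormalization therefore gives a finite or countable orthonormal family in $V\cup V^\perp$ whose closed span contains every $\xi_n$.

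Let $Q$ be the projection onto this closed span. Let $Q_m$ be the projection onto the span of the first $m$ members, with $Q_m=Q$ once a finite family is exhausted. Steps 2 and 3 show that $[\langle Q_m(y-p),\xi\rangle]_k\to0$ for each $m$. By Lemma 2.3, this remains true with $m=m_k$ for some nonrandom $m_k\to\infty$.

The remainder $h_n=(Q-Q_{m_k})(y_n-p)$, $n\in B_k$, is predictable. It is weakly null, because $\{y_n\}$ is bounded and $Q_m\to Q$ pointwise. Applying (P4) to it finishes the proof. ∎

**Theorem 3.5.** *Let $\mathbb H$ be any real Hilbert space. If (C1)–(C4) and (P1)–(P4) hold, then every nonanticipating run of Algorithm 3.1 converges strongly to $p^*=P_{F(T)}\bar u$ almost surely.*

*Proof.* Put $A_n=\|y_n-p^*\|^2$ and

$$E_n=2\langle y_n-p^*,\xi_n\rangle+2\zeta_n\|y_n-p^*\|+q_n,$$

$$c_n=2\alpha_{n-1}\langle\bar u-p^*,y_n-p^*\rangle,\qquad \Delta_n=\max\{0,\ c_n-(1-\alpha_n)\kappa_n\|r_n\|^2\}.$$

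By (2.1) and (3.3),

$$
\begin{aligned}
A_{n+1}&\le(1-\alpha_n)\|z_n-p^*\|^2+c_{n+1}\\
&\le(1-\alpha_n)A_n+(1-\alpha_n)E_n+(c_{n+1}-c_n)+\Delta_n.
\end{aligned}\tag{3.5}
$$

The sequence $\{E_n\}$ is negligible by Theorem 3.3 and Proposition 3.4. So is $\{c_{n+1}-c_n\}$, because $c_n\to0$.

We claim that $\Delta_n=o(\alpha_{n-1})$. Otherwise, for some $\gamma>0$ and along a subsequence,

$$2\langle\bar u-p^*,y_n-p^*\rangle\ge\gamma+(1-\alpha_n)\frac{\kappa_n}{\alpha_{n-1}}\|r_n\|^2.$$

The left-hand side is bounded and $\kappa_n/\alpha_{n-1}\to\infty$, so $r_n\to0$ along this subsequence. A weak cluster point $y$ of the corresponding $y_n$ then belongs to $F(T)$ and satisfies $2\langle\bar u-p^*,y-p^*\rangle\ge\gamma$. This contradicts (2.2).

Lemma 2.2 applied to (3.5) gives $y_n\to p^*$. By (P1), $u_n\to p^*$. ∎

We turn to the converse. For the next two results, $\mathbb H$ is separable and infinite dimensional with orthonormal basis $\{e_i\}$, and the perturbations are given in advance of $T$. We use the *natural filtration*

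$$\mathcal F_n=\sigma(\xi_j,\pi_j:\ j\le n),\qquad\mathcal F_0\text{ trivial}.$$

Put $\chi_n=\xi_n-\lambda_n\pi_n$. When $\bar u=0$ and $\theta_n=\phi_n=0$, the scheme reads

$$w_n=y_n+\pi_n,\qquad z_n=(1-\lambda_n)y_n+\lambda_nTw_n+\chi_n,\qquad y_{n+1}=(1-\alpha_n)Tz_n.\tag{3.6}$$

The following lemma builds one continuous nonrandom mapping that steers this iteration along prescribed predictable directions. The mapping stores the history of the perturbations in a small component of its output, and reads it back at the next evaluation.

**Lemma 3.6.** *Assume (C2), (C4), $\pi_n\to0$ and $\chi_n\to0$. Let $\{g_n\}$ be a predictable weakly null sequence of unit vectors, and let $\gamma\in(0,1)$. There are $u_1\in\mathbb H$ and a continuous $T$ satisfying (C1), with $F(T)=\{0\}$, such that with probability at least $1-\gamma$ the run (3.6) satisfies*

$$\big\|Tw_n-\|w_n\|g_n\big\|\le2^{-n},\qquad\big\|Tz_n-\|z_n\|g_{n+1}\big\|\le2^{-n}\qquad\text{for all }n.\tag{3.7}$$

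*Proof. Step 1: encoding the history.* Let $\nu$ be the law of $\omega=(\pi_1,\chi_1,\pi_2,\chi_2,\dots)$ on $\mathbb H^{\mathbb N}$. By predictability, $g_n=G_n(\omega)$ for a Borel map $G_n$ depending only on $\omega_1,\dots,\omega_{2n-2}$.

By inner regularity, all the vectors $\omega_j$ and $g_n$ lie almost surely in the linear span $E$ of countably many compact sets. This subspace is $\sigma$-compact. After a change on a null set, we may assume that each $G_n$ takes values in the unit sphere of $E$. By Baire's theorem, $\mathbb H$ is not $\sigma$-compact. We can therefore choose unit vectors $f_1,f_2,\dots$ that are linearly independent modulo $E$. Fix Borel injections $\iota_j:\mathbb H^j\to[1,2)$.

We define Borel maps $X_j,Y_j:E^{\mathbb N}\to\mathbb H$ and $t_j:E^{\mathbb N}\to(0,1]$, depending only on $\omega_1,\dots,\omega_j$. Start with $t_0=1$ and $Y_0=f_1$, and put

$$
\begin{aligned}
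X_{2n-1}&=(1-\alpha_{n-1})Y_{2n-2}+\omega_{2n-1},\\
X_{2n}&=(1-\lambda_n)(1-\alpha_{n-1})Y_{2n-2}+\lambda_nY_{2n-1}+\omega_{2n},\\
Y_j&=(\|X_j\|-2t_j)\,G_{\lfloor j/2\rfloor+1}+t_jf_{j+1}.
\end{aligned}
$$

Here $t_j=2^{-N}\iota_j(\omega_1,\dots,\omega_j)$, where $N\ge0$ is the least integer for which

$$t_j\le2^{-j-2}\min\{1,\|X_j\|\}.$$

By induction, $X_j\in E+\operatorname{span}\{f_1,\dots,f_j\}$, and its $f_j$-coefficient is a fixed positive multiple of $t_{j-1}$. Hence $X_j\ne0$, so that $t_j$ is well defined, and the ranges of the $X_j$ are pairwise disjoint.

Moreover, the value of $X_j$ determines $t_{j-1}$. Since $\iota_{j-1}$ is injective with values in $[1,2)$, it determines $\omega_1,\dots,\omega_{j-1}$. It therefore determines $\omega_j$ and $Y_j$. We also have

$$\|Y_j\|<\|X_j\|,\qquad\big\|Y_j-\|X_j\|G_{\lfloor j/2\rfloor+1}\big\|\le3t_j\le2^{-j}.\tag{3.8}$$

*Step 2: restriction to a compact set.* By the theorems of Lusin and Egorov, there is a compact $K\subset E^{\mathbb N}$ with $\nu(K)\ge1-\gamma$ on which all $X_j,Y_j$ are continuous, and on which $\|\omega_j\|\to0$ and $|G_n|_w\to0$ uniformly.

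The sets $R_j=X_j(K)$ are compact, pairwise disjoint and do not contain $0$. On $K$ we have $Y_j=T_j\circ X_j$ for a map $T_j:R_j\to\mathbb H$. This map is continuous, because $X_j:K\to R_j$ is a quotient map.

For $j\in\{2n-1,2n\}$, the vector $X_j$ is a multiple of the unit vector $G_n$ plus a remainder that tends to zero uniformly on $K$. Hence:

(∗) If $\{x_l\}$ is bounded, $j_l\to\infty$ and $\operatorname{dist}(x_l,R_{j_l})\to0$, then $x_l\rightharpoonup0$.

By (∗) and compactness, $R_j$ has a positive distance $D_j$ from $\bigcup_{i\ne j}R_i$.

*Step 3: the mapping.* Extend $T_j$ continuously to $\mathbb H$. By (3.8), there is $\beta_j>0$ such that the open set

$$U_j=\{x:\ \operatorname{dist}(x,R_j)<\min\{D_j/2,2^{-j}\},\ \ \|T_jx\|<\|x\|-\beta_j\}$$

contains $R_j$. These sets are pairwise disjoint. By (∗), they form a locally finite family in $\mathbb H\setminus\{0\}$. Take continuous $\varphi_j:\mathbb H\to[0,1]$ equal to $1$ on $R_j$ and to $0$ outside $U_j$, and define

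$$Tx=\sum_j\varphi_j(x)T_jx.$$

Then $T0=0$ and $\|Tx\|<\|x\|$ for $x\neq0$. Thus $T$ is continuous everywhere and quasi-nonexpansive, with $F(T)=\{0\}$.

Suppose that $x_l\rightharpoonup x$ and $x_l-Tx_l\to0$. Since $\|y-Ty\|\ge\beta_j$ on $U_j$, each $U_j$ contains $x_l$ for only finitely many $l$. If infinitely many terms lie in $\bigcup_jU_j$, then $x=0$ by (∗). Otherwise $Tx_l=0$ eventually, and again $x=0$. This proves (C1).

Finally, take $u_1=f_1$. If $\omega\in K$, induction in (3.6) gives

$$w_n=X_{2n-1},\quad Tw_n=Y_{2n-1},\quad z_n=X_{2n},\quad Tz_n=Y_{2n}.$$

So (3.7) follows from (3.8). ∎

**Theorem 3.7.** *Let $\mathbb H$ be separable and infinite dimensional, and assume (C2)–(C4). Let $\epsilon_n,\rho_n,\sigma_n,\eta_n$ be arbitrary random vectors, and use the natural filtration. The following are equivalent.*

*(a) Conditions (P1)–(P4) hold.*

*(b) For every $T$ satisfying (C1) and all $\bar u,u_0,u_1$, every nonanticipating run of Algorithm 3.1 converges strongly to $P_{F(T)}\bar u$ almost surely.*

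*(c) For every continuous $T$ satisfying (C1) and every $u_1$, the run with $\bar u=0$ and $\theta_n=\phi_n=0$ converges strongly to $P_{F(T)}0$ almost surely.*

*Proof.* Theorem 3.5 gives (a)⇒(b), and Remark 3.1 gives (b)⇒(c). Assume (c).

*Step 1: three linear mappings.* For $T=0$ we have $u_{n+1}=\eta_n$, which proves (P1). Hence $y_n\to0$ for every mapping in (c) with $0\in F(T)$.

For $T=I$, (3.6) gives

$$\xi_n=y_{n+1}-y_n+\frac{\alpha_n}{1-\alpha_n}y_{n+1},$$

which proves (P2). For $T=-I$, we have $z_n\to0$ and $z_n=(1-2\lambda_n)y_n+\xi_n-2\lambda_n\pi_n$. Thus $\pi_n\to0$ and $\chi_n\to0$.

*Step 2: unit test sequences.* Let $\{g_n\}$ be a predictable weakly null sequence of unit vectors, and let $0<\gamma<1/2$. Take the run given by Lemma 3.6 and work on the event (3.7). Since $y_n\to0$, we have $s_n:=\|z_{n-1}\|\to0$. Therefore

$$\|y_n-s_ng_n\|\le\alpha_{n-1}s_n+2^{1-n}\qquad(n\ge2),\tag{3.9}$$

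and the right-hand side is negligible. Put

$$W_n=\|w_n\|-\langle w_n,g_n\rangle\ge0,\qquad Z_n=\|z_n\|-\langle z_n,g_n\rangle\ge0.$$

Write $\approx$ for equality up to a negligible sequence. From (3.6), (3.7) and (3.9),

$$
\begin{aligned}
s_{n+1}&\approx Z_n+(1-\lambda_n)s_n+\lambda_n\|w_n\|+\langle\chi_n,g_n\rangle\\
&\approx s_n+Z_n+\lambda_nW_n+\langle\xi_n,g_n\rangle.
\end{aligned}
$$

Since $s_n\to0$, this means that

$$\langle g_n,\xi_n\rangle+\lambda_nW_n+Z_n\approx0.\tag{3.10}$$

Repeat the construction for $\{-g_n\}$, with a second mapping. We obtain $-\langle g_n,\xi_n\rangle+\lambda_nW_n'+Z_n'\approx0$, where $W_n',Z_n'\ge0$. Both relations hold on an event of probability at least $1-2\gamma$. Adding them shows that $\{W_n\}$ and $\{Z_n\}$ are negligible there. By (3.10), so is $\{\langle g_n,\xi_n\rangle\}$. As $\gamma$ is arbitrary, this last sequence is negligible almost surely.

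*Step 3: proof of (P4).* Let $h_n\rightharpoonup0$ be predictable. It is almost surely bounded. By considering $N^{-1}h_n\mathbf 1_{\{\|h_n\|\le N\}}$ for each integer $N$, we may assume $\|h_n\|\le1$.

Let $k_n$ be the normalization of $\langle h_n,e_{2n+1}\rangle e_{2n}-\langle h_n,e_{2n}\rangle e_{2n+1}$, or $k_n=e_{2n}$ if this vector vanishes. Then $k_n\perp h_n$, and

$$g_n^\pm=h_n\pm\sqrt{1-\|h_n\|^2}\,k_n$$

are predictable weakly null sequences of unit vectors with average $h_n$. Step 2 gives (P4).

*Step 4: proof of (P3).* Choose increasing nonrandom indices $i_n$ such that $g_n=e_{i_n}$ satisfies

$$\mathbb P\big(|\langle\pi_n,g_n\rangle|+|\langle\chi_n,g_n\rangle|>2^{-n}\big)<2^{-n}.$$

Then $\langle\pi_n,g_n\rangle^2$ and $\langle\chi_n,g_n\rangle^2$ are almost surely summable. Apply Step 2 to $\{g_n\}$, and let $\Pi_n$ be the projection onto $g_n^\perp$. We have

$$\|\Pi_nw_n\|^2\le2\|w_n\|W_n,\qquad\|\Pi_nz_n\|^2\le2\|z_n\|Z_n.$$

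On the event of Step 2, both sequences are negligible because $w_n,z_n\to0$. By (3.7) and (3.9), $\{\|\Pi_ny_n\|^2\}$ and $\{\|\Pi_nTw_n\|^2\}$ are negligible as well. It follows from (3.6) that $\{\|\Pi_n\pi_n\|^2\}$ and $\{\|\Pi_n\chi_n\|^2\}$ are negligible there.

Letting $\gamma\to0$, we conclude that $\{\|\pi_n\|^2+\|\chi_n\|^2\}$ is negligible almost surely. Since $\xi_n=\chi_n+\lambda_n\pi_n$, this proves (P3). ∎

We record two deterministic consequences.

**Corollary 3.8.** *In any real Hilbert space, assume (C1)–(C4). If the perturbations are deterministic and $\{\|\epsilon_n\|+\|\rho_n\|+\|\sigma_n\|+\|\eta_n\|\}$ is negligible, then $u_n\to P_{F(T)}\bar u$.*

*Proof.* The sequences $\{\|\xi_n\|\}$ and $\{\|\pi_n\|\}$ are negligible, so (P1)–(P4) hold. ∎

This covers the perturbations of [17], summable perturbations and sums of the two.

**Corollary 3.9.** *Let $\mathbb H$ be separable and infinite dimensional, and let $Q_m$ be the projection onto $\operatorname{span}\{e_1,\dots,e_m\}$. Assume (C2)–(C4), and let the perturbations be deterministic. Then all runs converge to $P_{F(T)}\bar u$, for all $T$ satisfying (C1), if and only if $\eta_n\to0$, the sequences $\{\xi_n\}$ and $\{\|\pi_n\|^2\}$ are negligible, and*

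$$\sup_k\sum_{n\in B_k}\|\xi_n\|<\infty,\qquad\lim_{m\to\infty}\limsup_{k\to\infty}\sum_{n\in B_k}\|(I-Q_m)\xi_n\|=0.\tag{3.11}$$

*Proof.* The first part of (3.11) and $\xi_n\to0$ make $\{\|\xi_n\|^2\}$ negligible. By Theorem 3.7, it remains to show that (P4) is equivalent to (3.11).

If (3.11) holds and $h_n\rightharpoonup0$, then

$$\sum_{n\in B_k}|\langle h_n,\xi_n\rangle|\le\max_{n\in B_k}\|Q_mh_n\|\sum_{n\in B_k}\|\xi_n\|+\sup_n\|h_n\|\sum_{n\in B_k}\|(I-Q_m)\xi_n\|.$$

Letting $k\to\infty$ and then $m\to\infty$ gives (P4).

Conversely, assume (P4), and interpret $0/\|0\|$ as $0$. Lemma 2.4 with $h_n=\xi_n/\|\xi_n\|$ gives the first part of (3.11). If the second part fails, there are $\gamma>0$ and $k_1<k_2<\cdots$ with $\sum_{n\in B_{k_m}}\|(I-Q_m)\xi_n\|>\gamma$. Let $h_n$ be the normalization of $(I-Q_m)\xi_n$ on $B_{k_m}$, and zero elsewhere. This weakly null sequence violates (P4). ∎

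## 4. EXAMPLES

**Example 4.1** (Demiclosedness is needed). On $\mathbb R$, let $Tx=(x+1)/2$ for $x>1$ and $Tx=0$ otherwise. Then $T$ is quasi-nonexpansive and $F(T)=\{0\}$. Take $\bar u=u_0=u_1=2$, with no inertia and no perturbations. By induction, $u_n>1$ for all $n$, so $u_n\not\to0$.

**Example 4.2** (Norms do not decide convergence). Let $\mathbb H=\ell^2$ and $\alpha_n=1/(n+1)$. Perturbations that are not mentioned are zero. Corollary 3.9 gives the following.

(a) The perturbation $\sigma_n=(-1)^n\alpha_ne_1$ is tolerated by every $T$ satisfying (C1), although $\{\|\sigma_n\|\}$ is not negligible. The test $h_n=(-1)^ne_1$ shows that Theorem 3.7 would be false with bounded sequences in place of weakly null ones in (P4).

(b) The perturbation $\sigma_n=(-1)^n\alpha_ne_n$ has the same norms and satisfies (P1)–(P3). It violates the second part of (3.11), so convergence fails for some continuous $T$ satisfying (C1). The same is true of $\sigma_n=(-1)^n\alpha_n^{3/4}e_1$, apart from the equality of norms, since it satisfies (P1)–(P3) but violates the first part.

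(c) Let $\rho_n=(1-\lambda_n)x_n$ and $\epsilon_n=-\lambda_nx_n$, so that $\xi_n=0$. Every choice with $\|x_n\|=o(\sqrt{\alpha_n})$ is tolerated by the whole class. No choice with $\|x_n\|=\sqrt{\alpha_n}$ is.

**Example 4.3** (The safeguard cannot be $\zeta_n=c\alpha_n$). Fix $c>0$ and orthonormal vectors $e_0,e_1,\dots$. Take $\alpha_n=1/(n+10)$, $\zeta_n=c\alpha_n$, $\alpha=1/2$, $\bar u=0$ and $t=c/(4\sqrt2)$. Put

$$w_n=t\big((1+4\alpha_n)e_n-4\alpha_ne_{n-1}\big),\qquad z_n=(1-\lambda_n\alpha_n)w_n.$$

These points are distinct. Define $Tw_n=(1-\alpha_n)w_n$, $Tz_n=te_{n+1}/(1-\alpha_n)$, and $T=0$ elsewhere.

Since $(1-\alpha_n)^2(1+4\alpha_n)\ge1$, the mapping is quasi-nonexpansive with $F(T)=\{0\}$. The points $w_n,z_n$ are not fixed and tend weakly to zero, so (C1) holds. Start from $u_0=te_0$ and $u_1=te_1$, and choose $\theta_n=\phi_n=\delta_n$. Induction gives $\delta_n=4\alpha_n$ and $u_n=te_n$, which does not converge strongly.

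## 5. APPLICATIONS TO RANDOM PERTURBATIONS AND IMAGE RESTORATION

In this section $\mathbb H$ is separable. We first show that, for independent errors, (P4) need only be checked on nonrandom sequences. The proof combines the stopping argument of Kahane and Hoffmann-Jørgensen with exponential decoupling (see [5] for both).

**Theorem 5.1.** *Suppose that $\{\xi_n\}$ is adapted, $\xi_n$ is independent of $\mathcal F_{n-1}$, and $\xi_n\to0$. If $\{\langle x_n,\xi_n\rangle\}$ is negligible for every nonrandom $x_n\rightharpoonup0$, then (P4) holds.*

*Proof.* Let $h_n\rightharpoonup0$ be predictable. As before, we may assume $\|h_n\|\le1$. Lemma 2.3, applied to $m|h_n|_w$, gives nonrandom $c_n\to0$ such that eventually $|h_n|_w\le c_n$. Replacing the exceptional terms by zero, we may assume

$$h_n\in K_n:=\{x:\|x\|\le1,\ |x|_w\le c_n\}.$$

Fix $\gamma>0$ and replace $\xi_n$ by $\xi_n\mathbf 1_{\{\|\xi_n\|\le\gamma\}}$. Almost surely, this changes finitely many terms. Put

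$$\beta_k=2^{-k}+\sup\mathbb P\big([\langle x,\xi\rangle]_k>\gamma\big),$$

where the supremum is over nonrandom $x_n\in K_n$, $n\in B_k$. Choosing vectors that attain at least half of each supremum produces a weakly null sequence. The blocks are independent, so the hypothesis and the second Borel–Cantelli lemma give $\sum\beta_k<\infty$.

Consider $k$ with $\beta_k<1/2$ and nonrandom $x_n\in K_n$. Let $M$ be the maximum of the partial sums of $\langle x_n,\xi_n\rangle$ from the beginning of $B_k$, including the empty sum. When these sums first exceed $2(m-1)\gamma$, they are at most $(2m-1)\gamma$. To exceed $2m\gamma$, they must then gain more than $\gamma$. Independence and induction yield $\mathbb P(M>2m\gamma)\le\beta_k^m$. Define $t>0$ by $e^{2t\gamma}=1/(2\beta_k)$. Then

$$\mathbb Ee^{tM}\le\sum_{m\ge0}e^{2(m+1)t\gamma}\beta_k^m=1/\beta_k.$$

Put $\psi_n=\sup_{x\in K_n}\mathbb Ee^{t\langle x,\xi_n\rangle}\ge1$. By independence, $\prod_{n\in B_k}\psi_n\le1/\beta_k$. The partial products of $e^{t\langle h_n,\xi_n\rangle}/\psi_n$ over $B_k$ form a nonnegative supermartingale. Its maximal inequality, applied to both $h$ and $-h$, gives

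$$\mathbb P\big([\langle h,\xi\rangle]_k>8\gamma\big)\le2e^{-4t\gamma}/\beta_k=8\beta_k.$$

The Borel–Cantelli lemma completes the proof, since $\gamma$ is arbitrary. ∎

In particular, suppose the quadruples $(\eta_{n-1},\epsilon_n,\rho_n,\sigma_n)$ are independent over $n$. Then (P1)–(P4) are unchanged when the natural filtration is replaced by the one generated by these quadruples. For Borel $T$, Theorem 3.7 therefore covers the usual choice $\theta_n=\phi_n=\delta_n$ in this case.

**Corollary 5.2.** *Assume (C1)–(C4) and (P1), and let $\{\|\pi_n\|^2\}$ be negligible. Suppose that $\mathbb E(\xi_n\mid\mathcal F_{n-1})=0$ and $\|\xi_n\|\le s_n$, where $s_n>0$ is nonrandom and*

$$s_n^2=o\big(\alpha_n/\log(2+\tau_n)\big).\tag{5.1}$$

*Then every nonanticipating run converges strongly to $P_{F(T)}\bar u$ almost surely.*

*Proof.* We have $V_k:=\sum_{n\in B_k}s_n^2=o(1/\log k)$, which gives (P3). For predictable $h_n$ with $\|h_n\|\le1$, the maximal Azuma–Hoeffding inequality gives

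$$\mathbb P\big([\langle h,\xi\rangle]_k>2\gamma\big)\le2e^{-\gamma^2/(2V_k)}.$$

This is summable for every $\gamma>0$. By truncation, $\{\langle h_n,\xi_n\rangle\}$ is negligible for every bounded predictable $h$, so (P4) holds.

For $n\in B_k$, let $S_n=\sum_{l\in B_k,\,l<n}\xi_l$, and let $\Psi(x)=(1+\|x\|^2)^{1/2}$. Then

$$\Psi(S_n+\xi_n)\le\Psi(S_n)+\langle S_n/\Psi(S_n),\xi_n\rangle+\|\xi_n\|^2.$$

Summing within $B_k$ gives $\max_{n\in B_k}\Psi(S_n+\xi_n)\to1$, which proves (P2). Theorem 3.5 applies. ∎

**Remark 5.3.** For $\alpha_n=1/(n+1)$, condition (5.1) reads $s_n=o((n\log\log n)^{-1/2})$, compared with $o(1/n)$ in [17]. This order is sharp. Take $T=I$ on $\mathbb R$, $\bar u=0$ and no inertia. Let the only perturbation be $\sigma_n=\pm c\,(n\log\log(n+15))^{-1/2}$, with $c>0$ and independent fair signs. Then $nu_n=u_1+\sum_{j<n}j\sigma_j$ has variance asymptotic to $c^2n^2/(2\log\log n)$. Kolmogorov's law of the iterated logarithm gives $\limsup u_n=c$ almost surely.

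Finally, consider the image restoration model used in [17],

$$\min_{x\in\mathbb R^d}\ \tfrac12\|Dx-b\|_2^2+\mu\|x\|_1,\qquad\mu>0,$$

with blur matrix $D\neq0$ and observed image $b$. For $0<r<\|D\|^{-2}$, its minimizers are the fixed points of the nonexpansive mapping

$$Tx=\operatorname{prox}_{r\mu\|\cdot\|_1}\big(x-rD^\top(Dx-b)\big).$$

Evaluating this expression with $b+N$ in place of $b$ gives $T(x+JN)$, where $J=r(I-rD^\top D)^{-1}D^\top$. Thus data errors $N_n$ and $N_n'$ in the two evaluations of step $n$ correspond to $\rho_n=JN_n$ and $\sigma_n=JN_n'$.

Suppose these errors are adapted, have zero conditional mean given $\mathcal F_{n-1}$, and are bounded by a sequence satisfying (5.1). Under (C2)–(C4) and with adapted inertial parameters, Corollary 5.2 shows that the restored images converge almost surely to the minimizer nearest to $\bar u$.

## 6. CONCLUSIONS

Under (C1)–(C4), the $o(\alpha_n)$ assumptions of [17] on the perturbations can be replaced by (P1)–(P4) for nonanticipating runs in any real Hilbert space. In separable infinite-dimensional spaces, with the natural filtration, no further weakening is possible: every perturbation sequence that violates these conditions destroys almost sure convergence to the anchored fixed point for some continuous mapping satisfying (C1). The criterion is explicit for deterministic errors and reduces to nonrandom tests for independent errors. We do not claim that it is necessary in finite dimensions or for the smaller class of nonexpansive mappings.
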